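# ONE MINIMUM, EXPONENTIAL TIME: THE LIMITS OF DETERMINISTIC CONTINUOUS LOCAL METHODS IN NONCONVEX BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuation and Bregman geometry have been proposed as ways to steer bilevel algorithms past bad stationary points of a nonconvex lower-level (LL) problem. The resulting methods are deterministic, read the objective only near their iterates, and depend continuously on what they read. We prove that these three properties force exponential worst-case time, even when the LL objective has one local minimizer and all its other stationary points are strict saddles.

Let $m$ be the dimension and $\rho$ the Lipschitz constant of the Hessian, and fix the other landscape parameters at a sufficiently large absolute constant. Every such method then needs $\exp(\Omega(\min\{m,\rho^2\}))$ queries to approach the minimizer, even if each query reveals the objective on a whole ball. The exponent is tight up to a factor $\log m$. A deterministic method that branches needs only $O(\rho^2)$ queries, but each binary test or coin flip weakens our bound by at most a factor of two. We also rule out running times of the form $m^{O(1)}$ times an arbitrary function of the landscape parameters. The bounds carry over to bilevel problems whose hyper-objective is an isotropic quadratic. They do not apply to unrestricted randomization.

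## 1 INTRODUCTION

Bilevel optimization (BLO) models learning tasks in which one decision is evaluated through the solution of a second problem:

$$\min_{x\in\mathcal X}F(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)\in\arg\min_{y\in\mathcal Y}g(x,y),\qquad\mathcal Y\subseteq\mathbb R^m. \tag{1}$$

When $g(x,\cdot)$ is nonconvex, Moreau-envelope reformulations replace LL optimality by LL stationarity, which admits saddle points. The geometry-aware continuation framework GaCF (Anonymous, 2027) aims to reach better LL points. It chooses a strongly convex potential $\phi$ and follows

$$g_t(x,y)=t\,g(x,y)+(1-t)\phi(y),\qquad t\in[0,1], \tag{2}$$

with mirror steps in the geometry of $\phi$. Its convergence theorem concerns stationarity only. It leaves open whether a good path and a good geometry can guarantee more.

No method can be expected to find a hidden global minimum among many local ones. A fair test is therefore a landscape with a single well, in which every other stationary point has pronounced negative curvature. Such problems can be solved globally in polynomial time, by injecting noise or by choosing a direction of negative curvature. GaCF does neither: its iterates are deterministic, continuous functions of the problem. This raises the question of *whether any path, geometry or amount of local information lets a method of this kind solve single-well problems in polynomial time*.

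### 1.1 MAIN CONTRIBUTIONS

We answer this question negatively for the class $\mathcal G_m(\kappa,\rho)$ of single-well strict-saddle functions defined in Section 3. Here $\rho$ bounds the third derivative and $\kappa$ controls the other parameters. Throughout this summary, $m,\kappa,\rho$ exceed an absolute constant.

- **An exponential lower bound.** Every deterministic continuous local method needs $\exp(\Omega(\min\{m,\rho^2\}))$ queries in the worst case (Theorem 1). It may use unlimited memory, computation and derivatives. For fixed $\kappa$, the exponent is tight up to a factor $\log m$ (Theorem 3).
- **The number of discrete decisions required.** With $b$ binary tests and coin flips, the lower bound drops by at most $2^b$. For fixed $\kappa$, $O(\rho^2\log m)$ tests bring the number of queries down to $O(\rho^2)$.
- **No fixed polynomial in the dimension.** For each integer $k\ge3$, these methods need more than $m^k$ queries once $\kappa,\rho\ge Ck^9$ and $m\ge Ck^2$ (Theorem 2). The query count of the branching method is independent of $m$.
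- **Consequences for BLO.** For any potentials, schedules and initialization fixed in advance, GaCF can run exponentially long without halving the true hypergradient relative to its value at the origin. This happens even though the LL response is affine and $F$ is an isotropic quadratic (Section 4).

### 1.2 RELATED WORK

**Nonconvex BLO and saddle points.** Moreau-envelope methods have polynomial guarantees for stationarity or KKT residuals (Liu et al., 2024; Alcantara et al., 2026). Zhang et al. (2026) argue that LL second-order stationarity is also needed. For single-level strict-saddle problems, cubic regularization (Nesterov & Polyak, 2006) and perturbed gradient methods (Ge et al., 2015; Jin et al., 2017) find local minima in polynomial time. Several unperturbed methods avoid strict saddles asymptotically from almost every start (Lee et al., 2019).

The closest lower bound is due to Du et al. (2017), who show that gradient descent can take exponential time to pass a sequence of saddles. Their result concerns one algorithm and allows random initialization. Ours covers all continuous local methods of every order, and charges for each random bit. Lower bounds valid for all algorithms (Carmon et al., 2020) are necessarily polynomial in this setting. The exponential bound of Kornowski (2026) for deterministic methods concerns nonsmooth objectives.

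**Continuity as a computational restriction.** Smale (1987) bounded the number of branchings in root finding, and Hertling (1996) studied algorithms built from arbitrary continuous operations and comparisons. Their lower bounds arise because no solution can be selected continuously. That mechanism is unavailable here, since our minimizer is unique and continuous in the objective. Closer in spirit is vector recovery, where logarithmically many adaptive continuous measurements suffice but a continuous measurement map needs linearly many (see Krieg & Ullrich, 2026).

Our proof replaces the sequential resisting oracle of Nemirovski & Yudin (1983) by a fixed point of the entire run. Fixed points against continuous opponents also appear in deterministic calibration (Kakade & Foster, 2004). The two hard constructions borrow from Lasry–Lions regularization (Lasry & Lions, 1986) and from regularized Christoffel functions (Pauwels et al., 2018).

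## 2 CONTINUOUS LOCAL METHODS AND BRANCHING

Norms are Euclidean or operator norms, and $B(y,r)$ is a closed ball. We give $C^\infty(\mathbb R^m)$ the topology of uniform convergence of each derivative on compact sets.

### 2.1 THE ORACLE MODEL

**Definition 1 (Local Method).** A *program* with $K$ queries on a class $\mathcal G\subset C^\infty(\mathbb R^m)$ consists of query maps $y_k:\mathcal G\to\mathbb R^m$ and label maps $a_k:\mathcal G\to A_k$, for $k=1,\dots,K$. The sets $A_k$ are finite, and two conditions hold.

- **(L) Locality.** If $G,G'\in\mathcal G$ agree on $\bigcup_{j<k}B(y_j(G),1)$, then $y_k(G)=y_k(G')$ and $a_k(G)=a_k(G')$.
- **(C) Continuity.** For each $a\in A_k$, the map $y_k$ is continuous on $\{G:a_k(G)=a\}$.

A *method* is a finite family of programs, one for each random seed. Its *size* is the sum of $\sum_k|A_k|$ over its programs. It is *deterministic and continuous* if it has one program and every $A_k$ is a singleton.

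Outputs count as queries. The size of a deterministic continuous method is its number of queries. Examples include gradient and mirror descent, momentum methods, Adam, Newton steps with continuous positive definite regularization, and deterministic ensembles of these. Step sizes and metrics may adapt continuously to earlier answers.

Labels record discrete decisions. Suppose an algorithm makes $K$ queries, flips at most $b_1$ coins, and performs at most $b_2$ arbitrary binary tests, with continuous operations in between. Its size is at most $K2^b$, where $b=b_1+b_2$.

### 2.2 A BRANCHING DESCENT ALGORITHM

For comparison we use a standard negative-curvature method, written so that its discrete choices are explicit. At a point $y$, let $N$ be the positive part of the symmetric matrix $-\nabla^2G(y)-\frac12I$. Define

$$s_0=-\frac{\nabla G(y)}{\kappa},\qquad s_{\pm j}=\pm\frac1\rho\,\frac{Ne_j}{\max\{\|Ne_j\|,\,1/(2\sqrt m)\}},\quad j=1,\dots,m. \tag{3}$$

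Each of these $2m+1$ steps is continuous in $(G,y)$.

**Algorithm 1: Branching Descent**

**Input:** parameters $\kappa,\rho$, budget $T$, and $y_1=0$.

**for** $k=1,\dots,T$ **do**

- Compute the steps (3) at $y_k$.
- If $\|\nabla G(y_k)\|\ge1$, set $i=0$.
- Otherwise choose $j$ maximizing $\|Ne_j\|$, and $i\in\{j,-j\}$ with $\langle\nabla G(y_k),s_i\rangle\le0$.
- Set $y_{k+1}=y_k+s_i$.

## 3 COMPLEXITY ANALYSIS

For $\kappa,\rho\ge1$, let $\mathcal G_m(\kappa,\rho)$ consist of the functions $G\in C^\infty(\mathbb R^m)$ satisfying the following assumptions.

**Assumption 1.** *At every point, $\|\nabla^2G\|\le\kappa$ and $\|\nabla^3G\|\le\rho$.*

**Assumption 2.** *The function $G$ has a global minimizer $y^*$ with $\|y^*\|\le\kappa$, and $\nabla^2G\succeq I$ on $B(y^*,1)$. Every $y\notin B(y^*,1)$ satisfies*

$$\|\nabla G(y)\|\ge1\qquad\text{or}\qquad\lambda_{\min}(\nabla^2G(y))\le-1.$$

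Thus $y^*$ is the only local minimizer. A method *solves* the class if, for every $G$ in it, at least one program queries a point of $B(y^*,1)$. Gradient descent converges linearly from such a point. We say that $G$ *defeats* a method if $\|y^*\|\ge4$ and every query $y$ of every program satisfies

$$\|y-y^*\|\ge\tfrac12\|y^*\|,\qquad G(y)-G(y^*)\ge\tfrac12\|y^*\|^2. \tag{4}$$

**Theorem 1 (Exponential Lower Bound).** *There are absolute constants $c,C>0$ with the following property. If $m,\kappa,\rho\ge C$, then every method on $\mathcal G_m(\kappa,\rho)$ of size at most*

$$\exp\big(c\min\{m,\rho^2\}\big)$$

*is defeated by a member of the class.*

**Theorem 2 (Dependence on the Dimension).** *There is an absolute constant $C$ with the following property. If $k\ge3$ is an integer, $m\ge Ck^2$ and $\kappa,\rho\ge Ck^9$, then every method on $\mathcal G_m(\kappa,\rho)$ of size at most $m^k$ is defeated by a member of the class.*

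**Theorem 3 (Upper Bounds).** *Let $T=\lceil\kappa^4+6\kappa^3\rho^2\rceil$. Algorithm 1 solves $\mathcal G_m(\kappa,\rho)$ with $T$ queries and $O(T\log(2m))$ binary tests. A deterministic continuous method solves it with at most $\min\{(2m+1)^T,(3\kappa)^m\}$ queries.*

Let $\mathcal N$ be the least size of a method that solves the class. For fixed $\kappa\ge C$ and all $m,\rho\ge C$, Theorems 1 and 3 give

$$c\min\{m,\rho^2\}\le\log\mathcal N\le C_\kappa\min\{m,\rho^2\log m\}. \tag{5}$$

For example, take $\rho=\sqrt m$. Algorithm 1 uses $O(m)$ queries, whereas the best deterministic continuous method uses $e^{\Theta(m)}$.

The proofs are in the appendix. Given a list of points, we build a smooth hill that covers all of them and is negatively curved wherever it is high. The hill depends continuously on the list, which may be exponentially long. Placed on a convex bowl, it conceals the bowl's center from the listed points and creates no new local minimum. Brouwer's theorem then provides a list that predicts the method's own queries.

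## 4 CONSEQUENCES FOR BILEVEL METHODS

For $G\in\mathcal G_m(\kappa,\rho)$, consider (1) with

$$\mathcal X=B(0,\kappa),\qquad\mathcal Y=B(0,3\kappa),\qquad f(x,y)=\tfrac12\|y\|^2,\qquad g(x,y)=G(y-x). \tag{6}$$

The response is $y^*(x)=x+y^*$, so $F(x)=\frac12\|x+y^*\|^2$ is minimized at $-y^*\in\mathcal X$. Define bilevel methods as in Definition 1, except that a query $(x,y)$ reveals $g$ on the ball of radius $1/2$ around it.

**Corollary 1 (Bilevel Lower Bound).** *Under the hypotheses of Theorem 1 or 2, take a bilevel method whose size is at most half the bound in that theorem. There is an instance (6) in which $g(x,\cdot)$ has exactly one local minimizer on $\mathcal Y$ for every $x\in\mathcal X$, and every queried $x$ satisfies*

$$\|\nabla F(x)\|\ge\tfrac12\|\nabla F(0)\|\ge2.$$

**Geometry-aware continuation.** One GaCF iteration evaluates $g$ and $\nabla g$ at no more than six points. Its mirror steps minimize strongly convex functions over compact convex sets, so they are continuous in their data. Its multiplier update is also continuous. Corollary 1 therefore applies to its first $\exp(\Omega(\min\{m,\rho^2\}))$ iterations.

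The potentials, schedules and initialization may depend on $(m,\kappa,\rho)$, but not on unqueried information about $G$. There is no conflict with the convergence theorem for GaCF, whose residual can vanish at LL saddles.

**Insensitivity to initialization.** Consider a method with arbitrarily many seeds that is local and continuous for one reference seed. Suppose the iterates for every seed stay within distance $1/2$ of the reference iterates. By (4), a function that defeats the reference run keeps all runs outside $B(y^*,1)$. Random initialization therefore cannot help a method whose trajectory is this insensitive to it.

## 5 CONCLUSION

No choice of path or geometry gives a deterministic continuous local method a polynomial guarantee on single-well strict-saddle problems. For fixed large $\kappa$ and $m\ge\rho^2$, avoiding a cost exponential in $\rho^2$ takes $\Omega(\rho^2)$ discrete decisions, and $O(\rho^2\log m)$ suffice.

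These are worst-case results, and the hard function depends on the method. They give no exponential bound for unrestricted random initialization, for line searches that branch at every step, or for global oracles such as exact Gaussian smoothing. The factor $\log m$ in (5) remains open for fixed $\kappa$.

## A TECHNICAL APPENDICES

Appendices A.2–A.4 reduce the lower bounds to the existence of certain functions, called traps. Appendices A.5 and A.6 construct them. Appendix A.7 proves the upper bounds and the bilevel corollary.

### A.1 NOTATION

The letter $C$ denotes absolute constants that may change between occurrences. Numbered constants are absolute and fixed. The vector $\xi$ is standard Gaussian in $\mathbb R^m$, and $\lambda_2(A)$ is the second largest eigenvalue of a symmetric matrix $A$. We use two elementary facts:

$$V\ge v_0\ \text{ and }\ \|\nabla^2V\|\le L\ \text{ on }\mathbb R^m\quad\Longrightarrow\quad\|\nabla V\|^2\le2L(V-v_0), \tag{1-1}$$

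$$\lambda_2(A)\ge\frac{\operatorname{tr}A-\|A\|}{m-1}. \tag{1-2}$$

The first follows by taking a gradient step with step size $1/L$.

**Definition 2 (Trap).** Let $H\ge1$ and $\beta\ge0$. An *$(H,\beta)$-trap for $M$ points* is a continuous map $z=(z_1,\dots,z_M)\mapsto S_z$ from $(\mathbb R^m)^M$ to $C^\infty(\mathbb R^m)$ such that:

- **(T1)** $S_z\ge-H$, $\|\nabla^2S_z\|\le H$ and $\|\nabla^3S_z\|\le\beta$ everywhere.
- **(T2)** $S_z(z_i)\le0$ for every $i$.
- **(T3)** $\lambda_2(\nabla^2S_z(y))\ge1/H$ whenever $S_z(y)\le1$.

### A.2 A FIXED-POINT LEMMA FOR PARTIALLY DEFINED MAPS

**Lemma 1 (Approximate Self-Prediction).** *Let $\mathcal B\subset\mathbb R^m$ be a closed ball. Suppose arbitrary subsets $E_1,\dots,E_M$ cover $\mathcal B^M$, and each $p_i:E_i\to\mathcal B$ is continuous. For every $r>0$, there are $i$ and $z\in E_i$ with $\|p_i(z)-z_i\|\le r$.*

*Proof.* For each $i$ and $a\in E_i$, choose $0<\delta_{i,a}\le r/2$ such that

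$$a'\in E_i,\quad\|a'-a\|<2\delta_{i,a}\quad\Longrightarrow\quad\|p_i(a')-p_i(a)\|\le r/2.$$

The open balls with centers $a$ and radii $\delta_{i,a}$ cover $\mathcal B^M$. Take a finite subcover and a subordinate partition of unity $(\theta_{i,a})$. Define

$$\Theta_i(z)=z_i+\sum_a\theta_{i,a}(z)\,\big(p_i(a)-z_i\big).$$

This is a convex combination of points of $\mathcal B$. Hence $\Theta$ is a continuous self-map of $\mathcal B^M$, and it has a fixed point $z$ by Brouwer's theorem.

Choose $i$ such that $\theta_{i,a}(z)>0$ for some $a$, and call these centers $a$ active. The equation $\Theta_i(z)=z_i$ expresses $z_i$ as a convex combination of the active values $p_i(a)$.

Let $a^*$ be an active center of largest radius. Every active $a$ satisfies $\|a-a^*\|<2\delta_{i,a^*}$, so $\|z_i-p_i(a^*)\|\le r/2$. Also $\|z_i-a_i^*\|<r/2$. Therefore $a^*\in E_i$ has the required property. □

### A.3 CONSTRUCTION OF THE SINGLE-WELL LANDSCAPES

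Fix an $(H,\beta)$-trap. We use three smooth cutoffs:

- The radial function $\omega:\mathbb R^m\to[0,1]$ equals $1$ on $B(0,1/2)$ and vanishes for $\|y\|\ge1$. It is a fixed function of $\|y\|^2$, so its derivative bounds do not depend on $m$.
- The function $\chi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.
- The function $\eta:\mathbb R\to\mathbb R$ satisfies $0\le\eta'\le1$, equals the identity on $(-\infty,1/2]$, and is constant on $[1,\infty)$.

Set $D=C_1H^2$, $R=C_2D$ and $r=1/(16H)$. For $\|u\|=D$, define

$$w_u(y)=\omega(y/R)\langle u,y\rangle,\qquad\zeta_u(y)=(H+1)\,\omega\big(2(y-u)/D\big).$$

For $0\le j\le3$, we have $\|\nabla^jw_u\|\le CDR^{1-j}$ and $\|\nabla^j\zeta_u\|\le CHD^{-j}$. Choose $C_1\ge200$ and $C_2\ge4$ large enough that

$$\|\nabla^2w_u\|\le\tfrac12,\qquad\|\nabla^2\zeta_u\|\le\tfrac1{2H},\qquad\|\nabla^3\zeta_u\|\le1.$$

The bowl $h_u(y)=\frac12\|y\|^2-w_u(y)$ equals $\frac12\|y-u\|^2-\frac12D^2$ on $B(0,2D)$. It satisfies

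$$\tfrac12I\preceq\nabla^2h_u\preceq2I,\qquad\|\nabla h_u(y)\|\ge\tfrac12\|y-u\|. \tag{3-1}$$

Put $V=S_z+\zeta_u$. Then $V\ge S_z\ge-H$ and $\|\nabla^2V\|\le2H$. By (1-1), (T3) and Weyl's inequality,

$$V(y)\le1\quad\Longrightarrow\quad\|\nabla V(y)\|\le3H\ \text{ and }\ \lambda_2(\nabla^2V(y))\ge\tfrac1{2H}. \tag{3-2}$$

The derivatives of $\chi$ and $\eta$ vanish on $[1,\infty)$. By the chain rule, the first three derivatives of $\chi(V)$ and $\eta(V)$ are therefore bounded by $CH$, $CH^2$ and $C(\beta+H^3)$, respectively. Those of $\chi(V)w_u$ are bounded by $CH^5$, $CH^6$ and $CH^4(\beta+H^3)$. We can thus choose $\mu=1/(C_3H^7)$ so that, everywhere,

$$\mu\big(1+\|\nabla^2(\chi(V)w_u)\|\big)\le\tfrac1{4H}. \tag{3-3}$$

The hard functions are

$$\Psi_{z,u}(y)=\mu\Big(\tfrac12\|y\|^2-\chi(V(y))\,w_u(y)\Big)-\eta(V(y)),\qquad G_{z,u}(y)=\frac{\Psi_{z,u}(ry)}{\mu r^2}. \tag{3-4}$$

For fixed $u$, the map $z\mapsto G_{z,u}$ is continuous.

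**Lemma 2 (Absence of Spurious Minima).** *There is an absolute constant $C_4$ with the following property. Suppose*

$$\kappa\ge C_4H^9,\qquad\rho\ge C_4H^6(\beta+H^3). \tag{3-5}$$

*Then every $G_{z,u}$ belongs to $\mathcal G_m(\kappa,\rho)$, has minimizer $u/r$, and satisfies $\|\nabla G_{z,u}(y)-y\|\le\kappa$ for all $y$.*

*Proof.* Write $\Psi=\Psi_{z,u}$. The estimates above give

$$\|\nabla\Psi(y)-\mu y\|\le CH,\qquad\|\nabla^2\Psi\|\le CH^2,\qquad\|\nabla^3\Psi\|\le C(\beta+H^3).$$

Rescaling multiplies these bounds by $1/(\mu r)$, $1/\mu$ and $r/\mu$. This proves Assumption 1 and the gradient estimate. Also $\|u/r\|\le CH^3\le\kappa$.

On $B(u,D/4)$ we have $\zeta_u=H+1$, hence $V\ge1$ and

$$\Psi(y)=\tfrac\mu2\|y-u\|^2-\tfrac\mu2D^2-\eta(1). \tag{3-6}$$

Now let $\|y-u\|>D/4$. We show that $\|\nabla\Psi(y)\|\ge\mu$ or $\lambda_{\min}(\nabla^2\Psi(y))\le-\mu$.

**Case 1: $V(y)\le1/2$.** Here $\eta'(V(y))=1$ and $\eta''(V(y))=0$. By (3-2) and (3-3),

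$$\lambda_{\min}(\nabla^2\Psi(y))\le\tfrac1{4H}-\tfrac1{2H}\le-\mu.$$

In the remaining cases $V(y)>1/2$, so $\Psi=\mu h_u-\eta(V)$ near $y$.

**Case 2: $V(y)>1/2$ and $\eta'(V(y))\ge8H\mu$.** Then $V(y)<1$. The bound on $\lambda_2$ in (3-2) provides a unit vector $v\perp\nabla V(y)$ with $v^\top\nabla^2V(y)v\ge1/(2H)$. The term containing $\eta''$ vanishes in this direction. Hence

$$v^\top\nabla^2\Psi(y)v\le2\mu-4\mu\le-\mu.$$

**Case 3: $V(y)>1/2$ and $\eta'(V(y))<8H\mu$.** Either $\eta'(V(y))=0$ or (3-2) applies. In both situations, (3-1) gives

$$\|\nabla\Psi(y)\|\ge\mu D/8-24H^2\mu\ge\mu.$$

Finally, $\Psi$ is coercive, because $\chi(V)w_u$ is bounded and $\eta$ is bounded above. Its global minimizer must therefore be $u$. After rescaling, (3-6) and the three cases give Assumption 2. □

### A.4 HIDING THE MINIMIZER FROM AN ENTIRE RUN

**Proposition 1 (From Traps to Lower Bounds).** *Suppose an $(H,\beta)$-trap for $M$ points exists, $M<e^{m/5}$, and (3-5) holds. Then every method on $\mathcal G_m(\kappa,\rho)$ of size $M$ is defeated by some $G_{z,u}$.*

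*Proof.* Let $\mathcal B=B(0,R+r)$. For $z\in\mathcal B^M$, put

$$U(z)=\{u:\ \|u\|=D,\ \ \|u-z_i\|>\tfrac34D\ \text{ for all }i\}.$$

**Step 1: $U(z)$ is nonempty.** Suppose $\|u\|=D$ and $\|u-z_i\|\le\frac34D$. Then $z_i\ne0$ and

$$2\langle u,z_i\rangle\ge\tfrac7{16}D^2+\|z_i\|^2\ge\tfrac{\sqrt7}{2}D\|z_i\|.$$

On the unit sphere, a cap $\{v:\langle v,e\rangle\ge t\}$ with $\|e\|=1$ and $0\le t<1$ has normalized measure at most $e^{-mt^2/2}$ (Ball, 1997, Lemma 2.2). Take $t=\sqrt7/4$. The excluded part of the sphere has measure at most $Me^{-7m/32}<1$.

**Step 2: Covered queries reveal nothing about $u$.** By (T1), (T2) and (1-1), $\|\nabla S_z(z_i)\|\le\sqrt2H$. Hence, on $B(z_i,2r)$,

$$S_z\le2\sqrt2Hr+2Hr^2<\tfrac14.$$

For $u\in U(z)$, the function $\zeta_u$ vanishes on this ball, so $\chi(V)=0$ there. For $\|y\|\ge R$, both $w_u$ and $\zeta_u$ vanish. In either region,

$$\Psi_{z,u}(y)=\tfrac\mu2\|y\|^2-\eta(S_z(y)), \tag{4-1}$$

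which is independent of $u\in U(z)$.

Call a query $y$ *covered* if $\|ry\|\ge R+r$, or if $\|ry-z_i\|\le r$ for some $i$. By (4-1), all functions $G_{z,u}$ with $u\in U(z)$ agree on the unit ball around a covered query. By (L), each program has the same queries and labels on all these functions, up to and including its first uncovered query.

**Step 3: Some $z$ covers every query.** Index the $M$ triples (program, query number $k$, label $a\in A_k$) by $i$. Let $E_i$ be the set of $z$ for which that program's first uncovered query has number $k$ and label $a$. Let $p_i(z)$ be $r$ times this query. Step 2 shows that these definitions do not depend on $u\in U(z)$. Since the query is uncovered,

$$p_i(z)\in\mathcal B,\qquad\|p_i(z)-z_i\|>r\qquad(z\in E_i). \tag{4-2}$$

To check continuity, fix $z\in E_i$ and $u\in U(z)$. For $z'\in E_i$ near $z$, we still have $u\in U(z')$. Thus $a_k(G_{z',u})=a$ and $p_i(z')=r\,y_k(G_{z',u})$. Condition (C) shows that $p_i$ is continuous at $z$.

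By (4-2) and Lemma 1, the sets $E_i$ cannot cover $\mathcal B^M$. Choose $z$ outside their union and any $u\in U(z)$. Every query of every program on $G_{z,u}$ is covered.

**Step 4: Covered queries are far from optimal.** A covered query $y$ satisfies

$$\|ry-u\|\ge\min\{\tfrac34D-r,\ R-D\}\ge D/2.$$

By (3-6), (4-1) and $\eta\le\eta(1)$, it also satisfies $\Psi_{z,u}(ry)-\Psi_{z,u}(u)\ge\mu D^2/2$. Since $\|y^*\|=D/r\ge4$, rescaling gives (4). □

### A.5 A TRAP FROM MOREAU AND GAUSSIAN SMOOTHING

**Proposition 2 (Trap with Constant Curvature).** *Let $\ell=4\log(2M)$ and $m\ge10\ell+1$. Then a $(2,\sqrt\ell)$-trap for $M$ points exists.*

*Proof.* Put $q_i=\sqrt\ell\,z_i$. For a probability vector $p\in\mathbb R^M$, write $\bar q_p=\sum_ip_iq_i$. Define

$$\Phi(y)=\max_p\Big\{\langle\bar q_p,y\rangle-\tfrac14\|\bar q_p\|^2-\tfrac14\sum_ip_i\|q_i\|^2\Big\},\qquad W(y)=\tfrac12\|y\|^2-\mathbb E\,\Phi(y+\xi).$$

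**Step 1: Smoothness.** The function $\Phi$ is the conjugate of

$$v\mapsto\tfrac14\|v\|^2+\min\Big\{\tfrac14\sum_ip_i\|q_i\|^2:\ \bar q_p=v\Big\},$$

which is proper, closed and $\frac12$-strongly convex. Hence $\Phi$ is convex with a $2$-Lipschitz gradient. So $Q=\frac12\|\cdot\|^2-\Phi$ has a Lipschitz gradient and $\|\nabla^2Q\|\le1$ almost everywhere.

We have $W(y)=\mathbb E\,Q(y+\xi)-m/2$. Thus $W$ is smooth and $\|\nabla^2W\|\le1$. Moving one derivative onto the Gaussian density gives

$$\nabla^3W(y)[v_1,v_2,v_3]=\mathbb E\big[\langle\xi,v_3\rangle\,\nabla^2Q(y+\xi)[v_1,v_2]\big].$$

Therefore $\|\nabla^3W\|\le1$.

**Step 2: Values.** Taking $p=e_i$ gives $\Phi(q_i)\ge\frac12\|q_i\|^2$. By Jensen's inequality, $W(q_i)\le0$.

Now fix $y$ and write $q_i-y=d_iv_i$, with $d_i\ge0$ and $\|v_i\|=1$. Put $\xi_i=\langle\xi,v_i\rangle$. For $t>0$, expanding the squares gives

$$\begin{aligned}\Phi(y+t\xi)-\tfrac12\|y\|^2-t\langle\xi,y\rangle&=\max_p\Big\{-\tfrac14\|\bar q_p-y\|^2+\sum_ip_i\big(td_i\xi_i-\tfrac14d_i^2\big)\Big\}\\&\le t^2\max_i\xi_i^2.\end{aligned}$$

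Since $\mathbb Ee^{\xi_i^2/4}=\sqrt2$, Jensen's inequality yields $\mathbb E\max_i\xi_i^2\le4\log(\sqrt2M)\le\ell$. Consequently,

$$\mathbb E\,\Phi(y+t\xi)\le\tfrac12\|y\|^2+t^2\ell. \tag{5-1}$$

The case $t=1$ shows that $W\ge-\ell$.

**Step 3: Curvature.** Apply Gaussian integration by parts, then convexity of $\Phi$, then (5-1) with $t=2$:

$$\begin{aligned}\operatorname{tr}\nabla^2W(y)&=m-\mathbb E\langle\xi,\nabla\Phi(y+\xi)\rangle\\&\ge m-\mathbb E\,\Phi(y+2\xi)+\mathbb E\,\Phi(y+\xi)\\&\ge m-4\ell-W(y).\end{aligned}$$

If $W(y)\le\ell$, then (1-2) gives

$$\lambda_2(\nabla^2W(y))\ge\frac{m-5\ell-1}{m-1}\ge\frac12.$$

Set $S_z(y)=W(\sqrt\ell\,y)/\ell$. The three steps prove (T1)–(T3).

It remains to check continuity in $z$. The function $\Phi$ is jointly continuous in $(z,y)$ and grows at most linearly in $y$, locally uniformly in $z$. Put all derivatives on the Gaussian density and apply dominated convergence. Every derivative of $S_z$ is then jointly continuous in $(z,y)$, as required. □

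*Proof of Theorem 1.* Let $M$ be the size of the method. Then $\ell\le4\log2+4c\min\{m,\rho^2\}$. For small enough $c$ and large enough $C$, we have $m\ge10\ell+1$ and $M<e^{m/5}$. Condition (3-5) also holds with $H=2$ and $\beta=\sqrt\ell$. Apply Propositions 1 and 2. □

### A.6 A TRAP WITH DIMENSION-FREE SMOOTHNESS

For $M=m^k$, the third-derivative bound in Proposition 2 grows with $m$. The next construction removes this dependence.

**Proposition 3 (Kernel Trap).** *There are absolute constants $C_5,C_6$ with the following property. If $k\ge3$ is an integer, $m\ge C_5k^2$ and $M\le m^k$, then a $(C_6k,C_6k)$-trap for $M$ points exists.*

*Proof.* Put $J=4k$ and $\tau=8J$.

**Step 1: A smooth detector of the points.** In the Hilbert space $\bigoplus_{j\ge0}(\mathbb R^m)^{\otimes j}$, let

$$\psi(y)=e^{-\|y\|^2/2}\big(y^{\otimes j}/\sqrt{j!}\big)_{j\ge0},\qquad\text{so that}\qquad\langle\psi(y),\psi(y')\rangle=e^{-\|y-y'\|^2/2}.$$

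Let $A$ be the operator from $\mathbb R^M$ with $Ae_i=\psi(z_i)$. Define

$$\Pi=A(I+A^*A)^{-1}A^*=I-(I+AA^*)^{-1},\qquad P(y)=\langle\psi(y),\Pi\psi(y)\rangle.$$

Then $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le M$. Since $AA^*\succeq\psi(z_i)\psi(z_i)^*$ and inversion reverses order, $\Pi\succeq\frac12\psi(z_i)\psi(z_i)^*$. Hence

$$\tfrac12e^{-\|y-z_i\|^2}\le P(y)\le1. \tag{6-1}$$

Differentiating the kernel gives $\|\partial_v^j\psi(y)\|^2=(2j-1)!!$ for unit vectors $v$. By the product rule and polarization, $\|\nabla^jP\|$ is bounded by a constant depending only on $j$.

The first formula for $\Pi$ expresses $P$ through kernel values alone. Thus $P$ is jointly smooth in $(z,y)$, and it is unchanged when $y$ and all the $z_i$ are translated together.

**Step 2: The detector has small averages.** Let $P_s(y)=\mathbb E\,P(y+\sqrt{s/m}\,\xi)$. We claim that

$$P_\tau(y)\le4e^{-J}\qquad\text{for every }y. \tag{6-2}$$

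By translation, assume $y=0$. Let $X,X'$ be independent $N(0,\tau I/m)$ vectors. Split $\psi=\psi_<+\psi_\ge$ into degrees below $J$ and degrees at least $J$. With $\Sigma=\mathbb E[\psi_\ge(X)\psi_\ge(X)^*]$,

$$P_\tau(0)\le2\,\mathbb E\|\psi_<(X)\|^2+2\operatorname{tr}(\Pi\Sigma)\le2\,\mathbb E\|\psi_<(X)\|^2+2M\|\Sigma\|_{\rm HS}. \tag{6-3}$$

For $t\ge0$, we have $e^{-t}\sum_{j<J}t^j/j!\le2^Je^{-t/2}$. Since $\tau\le m$,

$$\mathbb E\|\psi_<(X)\|^2\le2^J(1+\tau/m)^{-m/2}\le2^Je^{-\tau/4}\le e^{-J}.$$

For the second term, use $|\sum_{j\ge J}a^j/j!|\le|a|^Je^{|a|}/J!$ with $a=\langle X,X'\rangle$. Since $|a|\le(\|X\|^2+\|X'\|^2)/2$,

$$\begin{aligned}\|\Sigma\|_{\rm HS}^2&=\mathbb E\langle\psi_\ge(X),\psi_\ge(X')\rangle^2\le\frac{\mathbb E\langle X,X'\rangle^{2J}}{(J!)^2}\\&=\Big(\frac\tau m\Big)^{2J}\frac{(2J-1)!!\;m(m+2)\cdots(m+2J-2)}{(J!)^2}\le\Big(\frac{2000J}m\Big)^J.\end{aligned}$$

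The last inequality uses $(2J-1)!!\le(2J)^J$, $m\ge2J$ and $J!\ge(J/e)^J$. For large enough $C_5$, we have $2000J/m\le e^{-2}m^{-1/2}$. Hence $\|\Sigma\|_{\rm HS}\le e^{-J}m^{-k}$. Substitution in (6-3) proves (6-2).

**Step 3: Turning the detector into curvature.** Define

$$W(y)=\int_0^\tau e^{s/\tau}P_s(y)\,ds,\qquad S_z=2-8W.$$

By Step 1, $S_z$ and its first three derivatives are bounded by $C\tau$. Dominated convergence shows that $z\mapsto S_z$ is continuous into $C^\infty(\mathbb R^m)$.

By (6-1) and Jensen's inequality, $P_s(z_i)\ge\frac12e^{-s}$. Thus $W(z_i)\ge1/4$ and $S_z(z_i)\le0$.

The heat equation reads $\partial_sP_s=\frac1{2m}\operatorname{tr}\nabla^2P_s$. Integration by parts gives

$$\frac1{2m}\operatorname{tr}\nabla^2W=eP_\tau-P-\frac W\tau.$$

Since $J\ge12$, (6-2) implies $eP_\tau\le1/(16\tau)$. Wherever $S_z\le1$, we have $W\ge1/8$, and therefore

$$\operatorname{tr}\nabla^2S_z\ge16m\Big(\frac1{8\tau}-\frac1{16\tau}\Big)=\frac m\tau.$$

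For large enough $C_5$, (1-2) now yields $\lambda_2(\nabla^2S_z)\ge1/(2\tau)$ at these points. As $\tau=32k$, conditions (T1)–(T3) follow. □

*Proof of Theorem 2.* Use Proposition 3 with $M$ equal to the size of the method. For $H=\beta=C_6k$, condition (3-5) holds once $\kappa,\rho\ge Ck^9$. If $C$ is large, $m\ge Ck^2$ also implies $m^k<e^{m/5}$. Apply Proposition 1. □

### A.7 UPPER BOUNDS AND THE BILEVEL REDUCTION

*Proof of Theorem 3.* Let $y\notin B(y^*,1)$. If $\|\nabla G(y)\|\ge1$, the step $s_0$ decreases $G$ by at least $1/(2\kappa)$.

Otherwise $\lambda_{\min}(\nabla^2G(y))\le-1$, so $\|N\|\ge1/2$. The longest column of $N$ then has norm at least $1/(2\sqrt m)$. The selected step is $v/\rho$, where $v$ is a unit vector in the range of $N$ with $\langle\nabla G(y),v\rangle\le0$. Every unit vector in this range satisfies $v^\top\nabla^2G(y)v\le-1/2$. Taylor's theorem gives

$$G(y+v/\rho)-G(y)\le-\frac1{4\rho^2}+\frac1{6\rho^2}=-\frac1{12\rho^2}.$$

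Since $G(0)-G(y^*)\le\kappa^3/2$, one of the first $T$ iterates lies in $B(y^*,1)$. Each step index can be found with $O(\log(2m))$ tests, by repeatedly comparing the largest column norms in two halves of the index set.

For a continuous method, query the points generated by all sequences of fewer than $T$ step indices. There are at most $(2m+1)^T$ such points. Each is continuous in $G$, and they include the iterates $y_1,\dots,y_T$ of Algorithm 1. Alternatively, query a fixed $1$-net of $B(0,\kappa)$ with at most $(3\kappa)^m$ points. □

*Proof of Corollary 1.* Replace each bilevel query $(x,y)$ by two queries to $G$, at $y-x$ and at $-x$, both with the original label. The first reveals everything the bilevel query would reveal. This gives a method on $\mathcal G_m(\kappa,\rho)$ of twice the size.

By the proof of Theorem 1 or 2, this method is defeated by some $G=G_{z,u}$. Applying (4) to $-x$ gives

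$$\|\nabla F(x)\|=\|x+y^*\|\ge\tfrac12\|y^*\|=\tfrac12\|\nabla F(0)\|\ge2.$$

For $x\in\mathcal X$, the only local minimizer of $g(x,\cdot)$ in the interior of $\mathcal Y$ is $x+y^*$. On the boundary, the gradient estimate in Lemma 2 gives

$$\langle\nabla_yg(x,y),y\rangle\ge\|y\|\,(\|y\|-\|x\|-\kappa)>0.$$

Moving inward therefore decreases $g$, so no boundary point is a local minimizer. □
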